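# Tower-Exponential Delays at Zero KKT Points of the Neural Correlation Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $D$-homogeneous neural network with initialization scale $\delta$, the early phase of gradient flow lasts for a time of order $\delta^{2-D}$ and is governed by the neural correlation function. This paper asks whether training is over if that phase ends at a zero KKT point that locally maximizes the correlation. For generic labels it is: the loss never falls below its value at the origin. For special labels the weights do escape, and the delay can be non-elementary. For every $h$, we construct a finite data set and an open set of initial directions for which the escape time is a tower of $h$ exponentials in $\Theta(\delta^{-D})$. The construction applies to square-activation networks of any widths and any depth at least three. For a single quartic neuron, the same delay occurs with probability arbitrarily close to one. For Gaussian phase retrieval with one squared-ReLU neuron in high dimension, about 30% of initializations are delayed exponentially, and we compute the exponent exactly.

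## 1 Introduction

A neural network trained from small weights begins on a plateau. For homogeneous networks, the dynamics on this plateau are described by the *Neural Correlation Function* (NCF), the inner product of the labels with the network outputs. Kumar and Haupt (2025a) proved that, for homogeneity $D>2$ and initialization scale $\delta$, the rescaled weights follow the ascent flow of the NCF for a time of order $\delta^{2-D}$. That flow either tends to the origin or converges in direction to a non-negative KKT point of the NCF on the unit sphere.

The known escape laws concern positive correlation. Zero KKT points have been set aside. Kumar and Haupt (2025a) leave them out of their structure theorems, and their NCF experiments retain only initializations with positive correlation. Yet for a feed-forward network with a uniformly random initial direction, negative correlation is exactly as likely as positive correlation.

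We study the most stable way in which the early phase can fail. Suppose the NCF flow stops at a local maximizer of the NCF, so that no nearby weights have positive correlation. *Is training then over, and if not, how long does it take to begin?* Our answer has two parts.

- **Training can begin after a tower-exponential delay** (Section 4). Theorem 1 gives upper and lower bounds on the escape time that are towers of the same, arbitrarily prescribed, height. The depth, the widths and the degree of the loss stay fixed as the height grows. Theorem 2 obtains such delays with probability close to one. Theorem 3 shows that the first level of the tower already occurs in phase retrieval.
- **For generic labels, training never begins** (Section 5). Theorem 4 shows that, for labels outside an algebraic hypersurface, the NCF approximation of these trajectories holds uniformly for all time. This applies to every semialgebraic network with homogeneity $D>2$ and locally Lipschitz gradient.

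## 2 Related Works

Early directional convergence was studied by Maennel et al. (2018) and Kumar and Haupt (2024, 2025a). Kumar and Haupt (2025b) describe the escape along second-order positive KKT points. They also give an example in which a flow started along a zero KKT point does not escape. These are the closest works to ours.

Logarithmic and power-law escape times appear in Saxe et al. (2014) for linear networks and in Bantzis et al. (2026) for ReLU networks. Rawal and DeWeese (2026) prove such laws for smooth activations, assuming a positive initial overlap with the target.

Known slow examples for gradient methods are exponential in a size parameter. Du et al. (2017) and Zuo (2020) design objectives with chains of strict saddles. Shamir (2019) proves a lower bound exponential in depth for scalar linear networks. Here the entire delay occurs near one saddle of a least-squares training loss, and the size parameter determines the *number* of exponentials. We know of no earlier result giving finite escape times of this order on an open set of initial directions.

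Some of our ideas have classical antecedents. Exponential contraction during a slow drift underlies delayed loss of stability (Neishtadt, 1987). Iterated exponentials arise when transition maps near degenerate equilibria of planar vector fields are composed (Ilyashenko, 1991). Lemma 8 is a real analogue of the idealistic Bertini theorem of Teissier (1977). The trapping argument that follows it is the standard Łojasiewicz argument (Absil et al., 2005).

## 3 Problem Formulation

**Notation.** Norms are Euclidean, and $\exp_h$ is the $h$-fold iterate of the exponential. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the network, the data and the initial direction, but never on $\delta$ or on time. We write $f\asymp g$ if $cg\le f\le Cg$.

**Problem setup.** Let $\mathcal H(\mathbf X;\mathbf w)\in\mathbb R^n$ collect the outputs on the training inputs, and let $\mathbf y$ collect the labels.

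**Assumption 1.** The map $\mathbf w\mapsto\mathcal H(\mathbf X;\mathbf w)$ is semialgebraic, is positively $D$-homogeneous for some $D>2$, and has a locally Lipschitz Jacobian.

The main examples are the feed-forward networks
$$\mathcal H(\mathbf x;\mathbf w)=\mathbf W_L\sigma(\mathbf W_{L-1}\cdots\sigma(\mathbf W_1\mathbf x)),\qquad \sigma(x)=\max(x,\alpha x)^p,\tag{1}$$
with integers $L,p\ge2$, a slope $\alpha\in\mathbb R$, and hidden widths $k_1,\dots,k_{L-1}$. For these, $D=1+p+\dots+p^{L-1}$.

We use the square loss, written as
$$\mathcal L(\mathbf w)=\tfrac12\|\mathcal H(\mathbf X;\mathbf w)-\mathbf y\|^2=\mathcal L(\mathbf 0)-\mathcal N(\mathbf w)+\mathcal S(\mathbf w).$$
Here $\mathcal N=\mathbf y^\top\mathcal H$ is the NCF and $\mathcal S=\frac12\|\mathcal H\|^2$. Training follows $\dot{\mathbf w}=-\nabla\mathcal L(\mathbf w)$ from $\mathbf w(0)=\delta\mathbf w_0$. We do not normalize $\mathbf w_0$, since doing so only rescales $\delta$.

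Following Kumar and Haupt (2025a), put $\mathbf s(t)=\mathbf w(t/\delta^{D-2})/\delta$. With $\varepsilon=\delta^D$ and $\mathcal E=\mathcal N-\varepsilon\mathcal S$, homogeneity gives
$$\dot{\mathbf s}=\nabla\mathcal E(\mathbf s),\qquad \mathbf s(0)=\mathbf w_0,\qquad \mathcal L(\delta\mathbf s)=\mathcal L(\mathbf 0)-\varepsilon\mathcal E(\mathbf s).\tag{2}$$
The solution for $\varepsilon=0$ is the *NCF flow* $\mathbf u(t)$.

**Definition.** The vector $\mathbf w_0$ *stalls* if $\mathbf u(t)$ converges to a non-zero local maximizer $\mathbf u_\infty$ of $\mathcal N$.

Euler's identity then gives $\mathcal N(\mathbf u_\infty)=0$. Thus $\mathbf u_\infty/\|\mathbf u_\infty\|$ is a zero KKT point, and it locally maximizes the NCF on the sphere.

The *escape time* is
$$T(\delta)=\inf\{t:\ \mathcal L(\mathbf w(t))\le\mathcal L(\mathbf 0)-r\},$$
where $r>0$ is the constant of Lemma 5, which depends only on $\mathcal L$. All results also hold for any smaller fixed $r>0$.

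## 4 Delayed Escape

### 4.1 Main Result

**Theorem 1.** *Fix a depth, hidden widths and an activation in (1) satisfying one of the following:*

*(A) $\sigma(x)=x^2$ and $L\ge3$, with arbitrary widths;*

*(B) $k_1=1$ and $p^{L-1}\ge4$, with arbitrary $\alpha$ and arbitrary remaining widths.*

*For every integer $h\ge1$, there are a data set of $O(h^2)$ points in $\mathbb R^{h+2}$ and a non-empty open set $\mathcal U$ of weights with the following property. Every $\mathbf w_0\in\mathcal U$ stalls, and for all sufficiently small $\delta$,*
$$\exp_h\!\big(c\,\delta^{-D}\big)\le T(\delta)\le\exp_h\!\big(C\,\delta^{-D}\big).\tag{3}$$
*Moreover, $\|\mathbf w(t)\|\le C\delta$ for all $t\le\exp_h(c\,\delta^{-D})$.*

Neither the data nor $\mathcal U$ depends on $\delta$. For example, the loss of a three-layer square-activation network is a polynomial of degree 14. Even in this class, no tower of fixed height bounds the finite escape times.

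The set $\mathcal U$ may have small probability. The next theorem removes this limitation for a neuron with a fixed output weight.

**Theorem 2.** *Let $\mathcal H(\mathbf x;\mathbf w)=(\mathbf w^\top\mathbf x)^4$. For every $h\ge1$ and $\eta\in(0,1)$, there is a finite data set, in dimension polynomial in $h$ and $1/\eta$, with the following property. With probability at least $1-\eta$, a uniformly random unit vector $\mathbf w_0$ stalls and satisfies (3), with $D=4$, for all sufficiently small $\delta$.*

#### 4.1.1 Proof Sketch of Theorem 1

Let $z_1,\dots,z_d$ be the squared norms of the columns of $\mathbf W_1$, where $d=h+2$. We choose inputs whose coordinates have rapidly decreasing scales. The term $\varepsilon\mathcal S$ then shrinks each column much faster than the next one.

We choose labels for which, up to bounded positive coefficients,
$$\mathcal N\approx z_d^{m+1}-\sum_{l\ge i+2}z_i^mz_l,\qquad m=p^{L-1}/2-1.$$
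Thus column $i$ suppresses all later columns except its immediate successor. Only the last column can produce positive correlation.

Initially, column 1 is the largest. After rescaled time of order $1/\varepsilon$, it has shrunk to the size of column 2. During that time it has suppressed column 3 to size $e^{-\Theta(1/\varepsilon)}$.

Column 2 now leads. It decays only polynomially in time, so it needs time $e^{\Theta(1/\varepsilon)}$ to come down to column 3. Meanwhile it suppresses column 4 to doubly exponentially small size. Each further change of leader adds one exponential. When column $d$ finally leads, the loss is below $\mathcal L(\mathbf 0)$, and this forces escape.

The proof in Appendix B also controls the effect of the suppressed columns on the leader and the motion of the upper layers.

#### 4.1.2 A Closer Look at Phase Retrieval

An exponential delay needs no engineered data. Consider $\mathcal H(\mathbf x;v,\mathbf a)=v\max(\mathbf a^\top\mathbf x,0)^2$ with the population loss $\frac12\mathbb E(\mathcal H-y)^2$, where $\mathbf x\sim N(\mathbf 0,\mathbf I_d)$ and $y=1-x_1^2$. Gaussian moments give
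$$\mathcal N=-va_1^2,\qquad \mathcal S=\tfrac34v^2\|\mathbf a\|^4.$$
The same loss is realized by a finite data set (Appendix A).

**Theorem 3.** *Suppose $\mathbf w_0=(v_0,\mathbf a_0)$ satisfies $0<|a_{0,1}|<\sqrt2\,v_0<\|\mathbf a_0\|$. Put $\gamma=\|\mathbf a_0\|^2-2v_0^2$ and $v_*=(v_0^2-a_{0,1}^2/2)^{1/2}$. Then $\mathbf w_0$ stalls, and*
$$\lim_{\delta\to0}\ \delta^3\log T(\delta)=\frac83\int_0^{v_*}\frac{dv}{(\gamma+2v^2)^2}.$$

For a uniformly random direction, the wedge $|a_{0,1}|<\sqrt2v_0$ has probability $\arctan(\sqrt2)/\pi\approx0.304$. The condition $\sqrt2v_0<\|\mathbf a_0\|$ holds with probability tending to one as $d\to\infty$. So about 30% of initializations wait for time $\exp(\Theta(\delta^{-3}))$, although the early phase lasts only for time of order $\delta^{-1}$.

## 5 Zero KKT Points for Generic Labels

### 5.1 Main Result

In each example above, the stalled network has zero correlation but non-zero output. That output drives the subsequent drift. For generic labels this cannot happen.

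**Theorem 4.** *Fix the inputs and a network satisfying Assumption 1. For every $\mathbf y$ outside the zero set of some non-zero polynomial, the following hold.*

*(i) At every zero KKT point of the NCF on the sphere, the network vanishes on all training inputs.*

*(ii) If $\mathbf w_0$ stalls, then*
$$\lim_{\delta\to0}\ \sup_{t\ge0}\big\|\mathbf w(t)/\delta-\mathbf u(\delta^{D-2}t)\big\|=0.$$
*Further, for sufficiently small $\delta$, we have $\mathcal L(\mathbf w(t))\ge\mathcal L(\mathbf 0)$ for all $t\ge0$. In particular, $T(\delta)=\infty$.*

For stalled trajectories, this extends the finite-horizon approximation of Kumar and Haupt (2025a) to an infinite horizon. Theorems 1–3 show that the restriction on the labels is necessary.

### 5.2 Proof Overview

The derivative of $\mathcal N$ with respect to the labels is the output vector. A semialgebraic argument turns this identity into the bound $\|\mathcal H(\mathbf X;\mathbf w)\|\le C\|\mathbf w\|\|\nabla\mathcal N(\mathbf w)\|$ for generic labels. The perturbation $\varepsilon\nabla\mathcal S$ in (2) is therefore small *relative to* $\nabla\mathcal N$, even as the latter tends to zero. The Łojasiewicz inequality then bounds the remaining length of the trajectory uniformly in $\varepsilon$. Details are in Appendix C.

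## 6 Conclusion and Future Directions

A stalled early phase ends training for generic labels. For special labels, it can precede an escape whose time is a tower of any prescribed height.

Our results concern exact gradient flow, and noise or rounding may shorten these delays drastically. Theorem 1 allows a wide first layer only for the square activation. Theorem 4(ii) does not cover zero KKT points that fail to be local maximizers. It remains open whether, for generic labels, almost every direction either escapes in time $O(\delta^{2-D})$ or never escapes. We also do not know whether finite escape times on open sets can exceed every tower for one fixed training problem.

## References

- P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.
- I. Bantzis, J. B. Simon, A. Jacot. Saddle-to-saddle dynamics in deep ReLU networks: Low-rank bias in the first saddle escape. *ICLR*, 2026.
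- J. Bolte, A. Daniilidis, A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.* 17, 2007.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
- S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.
- Yu. S. Ilyashenko. *Finiteness Theorems for Limit Cycles*. AMS, 1991.
- A. Kumar, J. Haupt. Directional convergence near small initializations and saddles in two-homogeneous neural networks. *TMLR*, 2024.
- A. Kumar, J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. *TMLR*, 2025a. arXiv:2403.08121.
- A. Kumar, J. Haupt. Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. *JMLR* 26, 2025b.
- H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
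- A. I. Neishtadt. Persistence of stability loss for dynamical bifurcations I. *Differential Equations* 23, 1987.
- W. Pawłucki. Le théorème de Puiseux pour une application sous-analytique. *Bull. Polish Acad. Sci. Math.* 32, 1984.
- D. Rawal, M. R. DeWeese. A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288, 2026.
- H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter DGVFM* 3, 1957.
- A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.
- O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. *COLT*, 2019.
- B. Teissier. The hunting of invariants in the geometry of discriminants. In *Real and Complex Singularities*, 1977.
- S. Zuo. Notes on worst-case inefficiency of gradient descent even in $\mathbb R^2$. arXiv:2008.07513, 2020.

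## Appendix A. Key lemmata

We use three classical results.

**Łojasiewicz inequality** (see Bolte et al., 2007). If $f$ is $C^1$ and semialgebraic, then near any point $\mathbf a$ we have $\|\nabla f\|\ge c|f-f(\mathbf a)|^\mu$ for some $c>0$ and $\mu\in(0,1)$.

**Puiseux's theorem with parameters** (Pawłucki, 1984, combined with analytic cell decomposition). Let $U$ be an open ball, and let $f:U\times(0,1)\to\mathbb R^N$ be bounded and semialgebraic. There are an open ball $U'\subset U$, an integer $k\ge1$ and $t_0>0$ such that $f(\mathbf y,t^k)$ extends analytically from $U'\times(0,t_0)$ to $U'\times(-t_0,t_0)$.

**Finite cubature** (Richter, 1957). Given a probability measure and finitely many integrable functions, some finitely supported probability measure gives those functions the same integrals.

If the network is $q$-homogeneous in its input, a cubature weight $\pi$ can be absorbed by replacing $(\mathbf x,y)$ with $(\pi^{1/(2q)}\mathbf x,\pi^{1/2}y)$. For the example of Section 4.1.2, match the Gaussian moments through degree four and symmetrize under $\mathbf x\mapsto-\mathbf x$. This realizes its population loss on a finite data set.

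The following lemma converts any improvement over $\mathcal L(\mathbf 0)$ into an escape.

**Lemma 5.** *There are $r,\rho_0,C>0$, depending only on $\mathcal L$, with the following property. If $\|\mathbf w(t_0)\|\le\rho_0$ and $e_0:=\mathcal L(\mathbf 0)-\mathcal L(\mathbf w(t_0))>0$, then $\mathcal L(\mathbf w(t_0+C/e_0))\le\mathcal L(\mathbf 0)-r$.*

*Proof.* Put $e=\mathcal L(\mathbf 0)-\mathcal L$. Choose $\rho_0$ so that $|e|\le1$ and $\|\nabla e\|\ge c|e|^\mu$ on the ball of radius $2\rho_0$ about the origin. While the trajectory is in this ball, $\dot e\ge c^2e^2$. It must therefore leave before time $t_0+1/(c^2e_0)$.

Inside the ball we also have $\frac{d}{dt}e^{1-\mu}\ge c(1-\mu)\|\dot{\mathbf w}\|$. Hence $e^{1-\mu}\ge c(1-\mu)\rho_0$ at the exit, and $e$ never decreases afterwards. ∎

## Appendix B. Proofs omitted from Section 4

Throughout this appendix, $t$ is the rescaled time of (2), and the weights are those of $\mathbf s(t)$.

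### B.1 Construction of the data

Put
$$d=h+2,\qquad q=p^{L-1}\ge4,\qquad m=q/2-1\ge1,\qquad \nu=q-1=2m+1.$$
Write $\mathcal H(\mathbf x)=F_\theta(\mathbf W_1\mathbf x)$, where $\theta=(\mathbf W_2,\dots,\mathbf W_L)$. The function $F_\theta$ is positively $q$-homogeneous. Let $\mathbf c_l$ be the $l$th column of $\mathbf W_1$, and put
$$z_l=\|\mathbf c_l\|^2,\qquad Z_l=\sum_{i\ge l}z_i.$$

Call the weights *admissible* if all entries of $\theta$ lie in $[1,3]$ and every $\mathbf c_l$ is non-zero. In case (B), we further require the scalars $\mathbf c_l$ to be positive.

Let $\Xi$ be the set of vectors in $\{-q,\dots,q\}^d$ with one or two non-zero entries. Given $\lambda_1,\dots,\lambda_d>0$, the inputs are
$$\mathbf x_\xi=(\sqrt{\lambda_1}\,\xi_1,\dots,\sqrt{\lambda_d}\,\xi_d),\qquad \xi\in\Xi.$$
There are at most $2q^2d^2$ of them. Put $R=\max_l\lambda_lz_l$.

To define the labels, let $B(\mathbf a,\mathbf b)=\frac12\mathbf b^\top\nabla^2F_\theta(\mathbf a)\mathbf b$. For admissible weights, $x\mapsto F_\theta(\mathbf c_i+x\mathbf c_l)$ is a polynomial of degree at most $q$ on $x\ge0$. Its quadratic coefficient is $B(\mathbf c_i,\mathbf c_l)$.

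By Lagrange interpolation, there are numbers $\beta_0,\dots,\beta_q$ such that $\sum_j\beta_jf(j)$ is the quadratic coefficient of any polynomial $f$ of degree at most $q$. Hence, with $\mathbf e_i$ the standard basis vectors and $i\ne l$,
$$B(\mathbf c_i,\mathbf c_l)=\frac1{\lambda_i^m\lambda_l}\sum_{j=0}^q\beta_j\mathcal H(\mathbf x_{\mathbf e_i+j\mathbf e_l}),\qquad F_\theta(\mathbf c_d)=\lambda_d^{-q/2}\,\mathcal H(\mathbf x_{\mathbf e_d}).\tag{4}$$
Substituting these expressions into the right side below and collecting coefficients defines labels for which
$$\mathcal N=F_\theta(\mathbf c_d)-\sum_{l\ge i+2}B(\mathbf c_i,\mathbf c_l)\tag{5}$$
in a neighborhood of every admissible point. Inputs that do not appear receive label zero.

**Lemma 6.** *There is $K\ge1$, independent of $\lambda_1,\dots,\lambda_d$ and $\varepsilon$, such that at admissible weights the flow (2) satisfies*
$$\frac{\dot z_l}{z_l}=-\varepsilon b_l\lambda_lR^\nu-\sum_{i\le l-2}b_{il}z_i^m-\sum_{i\ge l+2}b_{il}z_l^{m-1}z_i+\mathbf 1_{\{l=d\}}b_{dd}z_d^m,\tag{6}$$
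*with time-dependent coefficients $b_l,b_{il}\in[1/K,K]$. Moreover,*
$$\|\dot\theta\|\le K(\Delta+z_d^{m+1}),\qquad \Delta:=\varepsilon R^q+\sum_{l\ge i+2}z_i^mz_l.\tag{7}$$

*Proof.* All constants in this proof depend only on the architecture and $d$. Let $G(\mathbf g)=\frac14\big(F_\theta(\mathbf g)^2+F_\theta(-\mathbf g)^2\big)$. We first show that
$$B(\mathbf c_i,\mathbf c_l)\asymp z_i^mz_l,\qquad F_\theta(\mathbf c_d)\asymp z_d^{m+1},\qquad \nabla^2G(\mathbf g)\asymp\|\mathbf g\|^{2\nu}\mathbf I.\tag{8}$$

In case (B), $F_\theta(g)=F_\theta(1)g^q$ for $g\ge0$, with $F_\theta(1)>0$. Also, $G$ is a positive multiple of $g^{2q}$. Compactness of the range of $\theta$ gives (8).

In case (A), write $F_\theta(\mathbf g)=P(g_1^2,\dots,g_{k_1}^2)$. The upper weights are positive, so $P$ is convex on the non-negative orthant, and its partial derivatives are positive there away from zero. Thus, for $\mathbf g\ne\mathbf 0$,
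$$\nabla^2F_\theta=2\operatorname{diag}(\nabla P)+4\operatorname{diag}(\mathbf g)\nabla^2P\operatorname{diag}(\mathbf g)\succ0.$$
Also $F_\theta(\mathbf g)>0$, and $\nabla^2G=\nabla F_\theta\nabla F_\theta^\top+F_\theta\nabla^2F_\theta\succ0$. Homogeneity and compactness give (8).

Now use $\dot z_l=2\mathbf c_l^\top\nabla_{\mathbf c_l}\mathcal E$. The function $B$ has degree $q-2$ in its first argument and degree $2$ in its second. Euler's identity, (5) and (8) therefore give the last three terms of (6).

For the first term, put $\tilde{\mathbf c}_i=\sqrt{\lambda_i}\,\mathbf c_i$. Since $\Xi=-\Xi$, we have $\mathcal S=\sum_\xi G(\sum_i\xi_i\tilde{\mathbf c}_i)$. Pairing each $\xi$ with its reflection in coordinate $l$ gives
$$\mathbf c_l^\top\nabla_{\mathbf c_l}\mathcal S=\frac12\sum_\xi\xi_l^2\int_{-1}^1\tilde{\mathbf c}_l^\top\nabla^2G\Big(x\xi_l\tilde{\mathbf c}_l+\sum_{i\ne l}\xi_i\tilde{\mathbf c}_i\Big)\tilde{\mathbf c}_l\,dx.$$
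By (8), every summand lies between $0$ and $C\lambda_lz_lR^\nu$. For a matching lower bound, let $i$ attain the maximum defining $R$. If $i=l$, use the summand $\xi=\mathbf e_l$. Otherwise use $\xi=\mathbf e_i+\mathbf e_l$ together with Jensen's inequality, which gives $\int_{-1}^1\|\tilde{\mathbf c}_i+x\tilde{\mathbf c}_l\|^{2\nu}dx\ge2R^\nu$. This proves (6).

Finally, differentiation in $\theta$ preserves the degrees of $B$, $F_\theta$ and $G$ in their arguments. Compactness gives (7). ∎

We now fix
$$\lambda_l=(2qK^2)^{-l},\qquad \kappa=1/(16K^4).$$
Let $\mathcal U$ be the non-empty open set of admissible weights for which all entries of $\theta$ lie in $(3/2,5/2)$ and
$$z_1<\kappa,\qquad z_2<z_1/4,\qquad Z_3<\kappa z_1.\tag{9}$$

### B.2 The successive stages

Put $t_1=0$. For $1\le j<d$, *stage $j$* runs from $t_j$ to the first later time $t_{j+1}$ at which $z_{j+1}=z_j$. Define
$$\zeta_j=z_j(t_j),\qquad A_1=1,\qquad A_j=\varepsilon^{-1}\zeta_j^{-(m+1)}\quad(j\ge2).$$

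**Lemma 7.** *Let $\mathbf w_0\in\mathcal U$, and let $\varepsilon>0$ be sufficiently small. Then all stages end. On $[0,t_d]$, the weights remain admissible and every $z_l\le2\kappa$. For $2\le j\le d$, we have $\zeta_j<\kappa$ and $cA_j\le t_j\le CA_j^2$, and at time $t_j$,*
$$\sum_{i\le j-2}z_i^m\le\varepsilon^2\zeta_j^\nu,\qquad Z_{j+1}\le\zeta_je^{-cA_j},\qquad \min_lz_l\ge e^{-CA_j}.\tag{10}$$
*Finally, $A_2\asymp1/\varepsilon$, and $\log A_{j+1}\asymp A_j$ for $2\le j<d$.*

*Proof.* We argue by induction over the stages, using only (6) and (7). At the start of stage $j$ we have (9) if $j=1$, and (10) if $j\ge2$. The last inequality of (10) also holds for $j=1$. For $j\ge2$, note that $A_j\ge1/\varepsilon$, and that $z_i(t_j)\le\zeta_j$ for all $i<j$.

Within the stage, define
$$\tau=\varepsilon\int_{t_j}^tR^\nu\,dt',\qquad \omega=e^{-2K\lambda_j\tau},\qquad \psi=Z_{j+2}/z_j.$$
Initially $\psi\le\kappa$. By (6) and the choice of the $\lambda_l$,
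$$z_j\le\zeta_je^{-\lambda_j\tau/K},\qquad z_i\le z_i(t_j)\,\omega^q\quad(i<j).\tag{11}$$

**Step 1: control within a stage.** We claim that, throughout the stage,
$$z_j\ge\zeta_j\omega/2,\qquad \psi\le2\kappa,\qquad\text{and the weights are admissible.}\tag{12}$$
By continuity, it suffices to assume (12) on an initial interval and obtain strictly stronger statements there.

Under (12), every $z_l$ is at most $2z_j$. Hence $\lambda_jz_j\le R\le2z_j$. By (10) and (11),
$$\sum_{i\le j-2}z_i^m\le\varepsilon^2\zeta_j^\nu\omega^{qm}\le\varepsilon^2(2z_j)^\nu\le\varepsilon\lambda_jR^\nu$$
for small $\varepsilon$. Thus (6) yields
$$-2K\varepsilon\lambda_jR^\nu-Kz_j^m\psi\ \le\ \dot z_j/z_j\ \le\ -\varepsilon\lambda_jR^\nu/K.\tag{13}$$

For $l\ge j+2$, it also yields $\dot z_l/z_l\le(-1/K+2K\kappa)z_j^m$. Consequently,
$$\dot\psi\le(-1/K+4K\kappa+C\varepsilon)z_j^m\psi\le-z_j^m\psi/(2K).$$
It follows that
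$$\psi\le\kappa\exp\Big(-\frac1{2K}\int_{t_j}^tz_j^m\Big),\qquad K\int_{t_j}^tz_j^m\psi\le2K^2\kappa\le\frac18.\tag{14}$$
Integrating (13) now gives $z_j\ge e^{-1/8}\zeta_j\omega$. This improves both inequalities in (12).

All logarithmic derivatives in (6) are bounded, so no column reaches zero in finite time. It remains to control $\theta$.

Throughout this stage and the earlier ones, $z_d$ is at most the leading variable, which is below $\kappa$. In particular, $R=\max_{l<d}\lambda_lz_l$. Hence (6) gives
$$-\sum_{l<d}\dot z_l\ge\Delta/K,\qquad \dot z_d\ge z_d^{m+1}/K-K\Delta.$$
Since $Z_1(0)<2\kappa$, we obtain $\int_0^t\Delta\le2K\kappa$ and $\int_0^tz_d^{m+1}\le3K^3\kappa$. By (7),
$$\|\theta(t)-\theta(0)\|\le5K^4\kappa<1/2.$$
This proves (12).

**Step 2: the stage ends.** If $j\ge2$, change variables using $dt=d\tau/(\varepsilon R^\nu)$. Since $\nu-m=m+1$ and $qm-\nu\ge1$, (11) and (12) give
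$$\int_{t_j}^t\sum_{i<j}z_i^m\le CA_j\int_0^\infty\omega^{qm-\nu}\,d\tau\le CA_j.$$
For $j=1$, the sum is empty. The terms with $i\ge j+3$ in the equation for $\dot z_{j+1}/z_{j+1}$ total at most $Kz_j^m\psi$ in absolute value. Thus (6), (10) and (14) imply
$$z_{j+1}\ge\exp(-CA_j-K\lambda_{j+1}\tau).$$
During the stage, $z_{j+1}\le z_j\le e^{-\lambda_j\tau/K}$. Since $\lambda_j/K>K\lambda_{j+1}$, this forces $\tau\le CA_j$.

For fixed $\varepsilon$, (12) then bounds $\dot\tau$ away from zero. So $t_{j+1}$ is finite, and $\tau_j:=\tau(t_{j+1})\le CA_j$.

**Step 3: the stage is long.** We show that $\tau_j\ge cA_j$.

For $j=1$, the variable $z_2$ decreases because $d\ge3$. Comparing $z_2<\zeta_1/4$ with (12) gives $\tau_1\ge c$.

For $j\ge2$, let $c_0$ be the constant in the middle inequality of (10). As long as $z_{j+1}\le2\zeta_je^{-c_0A_j}$, we have
$$\frac{d\log z_{j+1}}{d\tau}\le\frac{Kz_{j+1}^m}{\varepsilon R^\nu}\le CA_je^{-c_0A_j+2\nu K\tau}.$$
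Over $0\le\tau\le c_0A_j/(4\nu K)$, the right side integrates to at most $CA_je^{-c_0A_j/2}$. This is less than $\log2$ for small $\varepsilon$. Throughout that range, therefore,
$$z_{j+1}<2\zeta_je^{-c_0A_j}<\tfrac12\zeta_je^{-c_0A_j/2}\le z_j.$$
Hence $\tau_j\asymp A_j$.

By (11) and (12), $\log(\zeta_j/\zeta_{j+1})\asymp A_j$. For $j=1$, this gives $A_2\asymp1/\varepsilon$. For $j\ge2$, it gives $\log A_{j+1}\asymp A_j$.

**Step 4: the next stage starts correctly.** Integrate (13) backwards from $t_{j+1}$ and use (14). This gives
$$\zeta_{j+1}e^{\lambda_j(\tau_j-\tau)/K}\le z_j\le2\zeta_{j+1}e^{2K\lambda_j(\tau_j-\tau)}.$$
Since $R\asymp z_j$ and $\tau_j\ge c$, changing variables to $\tau$ yields
$$\int_{t_j}^{t_{j+1}}z_j^m\asymp A_{j+1},\qquad t_{j+1}-t_j\asymp\varepsilon^{-1}\zeta_{j+1}^{-\nu}.\tag{15}$$
As $m+1\le\nu\le2(m+1)$ and $A_j\le A_{j+1}$, we obtain $cA_{j+1}\le t_{j+1}\le CA_{j+1}^2$.

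We finally check (10) at $t_{j+1}$. Its middle inequality follows from (14) and (15). Its last inequality follows from (15), because every logarithmic derivative in (6) is at least $-Cz_j^m$.

The first inequality is vacuous when $j=1$. For $j\ge2$, (11) and (12) give, at time $t_{j+1}$,
$$\frac{\sum_{i<j}z_i^m}{\varepsilon^2\zeta_{j+1}^\nu}\le\frac{CA_j\omega}{\varepsilon}\le CA_j^2e^{-cA_j}\le1.$$
This completes the induction. ∎

### B.3 Proof of Theorem 1

*Stalling.* Take $\varepsilon=0$. Step 1 applies to stage 1 with $\tau\equiv0$, and gives $z_1\ge e^{-1/8}\zeta_1$. By (6) and (14),
$$e^{-1/8}z_2(0)\le z_2\le z_2(0)<\zeta_1/4.$$
So the stage never ends, and (14) shows that $Z_3$ decays exponentially. By (5), $\|\nabla\mathcal N\|\le CZ_3^{1/2}$ along the flow. Hence $\mathbf u(t)$ converges to a point $\mathbf u_\infty$ with $z_1,z_2>0$ and $Z_3=0$.

Consider the terms defining $\mathcal N$ through (4), on a full neighborhood of $\mathbf u_\infty$. Those with $i\in\{1,2\}$ still equal $-B(\mathbf c_i,\mathbf c_l)$. In case (B), this holds because their preactivations stay positive. The other terms involve only $\mathbf c_3,\dots,\mathbf c_d$ and $\theta$, and they are $O(Z_3^{m+1})$ by homogeneity. Thus
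$$\mathcal N\le-cZ_3+CZ_3^{m+1}\le0=\mathcal N(\mathbf u_\infty)$$
near $\mathbf u_\infty$. So $\mathbf w_0$ stalls.

*Escape time.* Now take small $\varepsilon>0$. By Lemma 7, the original weights have norm at most $C\delta$ until the original time $\delta^{2-D}t_d$. The loss is within $C\varepsilon<r$ of $\mathcal L(\mathbf 0)$ up to that time.

At $t_d$, every $z_l$ is at most $z_d=\zeta_d$. Thus (5), (8) and (10) give
$$\mathcal E\ge c\zeta_d^{m+1}-C\varepsilon^2\zeta_d^{\nu+1}-C\varepsilon\zeta_d^q\ge c\zeta_d^{m+1}.$$
By (2), the loss is then below $\mathcal L(\mathbf 0)$ by at least $c/A_d$. Lemma 5 and the bound $\delta^{2-D}\le A_d$ imply
$$cA_d\le\delta^{2-D}t_d\le T(\delta)\le\delta^{2-D}t_d+CA_d\le CA_d^3.$$
By the recursion in Lemma 7, the $(d-2)$-fold logarithm of $A_d$ is of order $1/\varepsilon$. Since $d-2=h\ge1$, the same is true of $cA_d$ and $CA_d^3$. This proves (3) and the norm bound. ∎

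### B.4 Proof of Theorem 2

Let $d=h+2$. Split $\mathbf w\in\mathbb R^{M+d-1}$ into one block of $M$ coordinates followed by $d-1$ single coordinates. Let $z_l$ be the squared norm of block $l$. Take a centered Gaussian input whose coordinates are independent, with variance $\lambda_l$ in block $l$.

The linear map $y\mapsto\mathbb E[y(\mathbf x)(\mathbf w^\top\mathbf x)^4]$ sends quartic forms to quartic forms. It is injective, because fourth powers of linear forms span the quartic forms. Hence it is onto, and we can choose a quartic label for which
$$\mathcal N=z_d^2-\sum_{l\ge i+2}z_iz_l,\qquad \mathcal S=\frac{105}2\Big(\sum_l\lambda_lz_l\Big)^4.$$
Cubature through degree eight realizes this loss on a finite data set.

Here $\dot z_l=4z_l\,\partial\mathcal E/\partial z_l$. Thus (6) holds with $q=4$, $m=1$ and $K=840d^3$, independently of $M$. There is no $\theta$ to control. Choose $\lambda_l$ and $\kappa$ as before. Sections B.2 and B.3 then apply whenever all $z_l>0$ and (9) holds.

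The condition $z_1<\kappa$ can be arranged by rescaling $\mathbf w_0$. The other two conditions in (9) hold if $Z_2/Z_1<\kappa/2$. For a uniformly random direction, $\mathbb E[Z_2/Z_1]\le d/M$, and all $z_l$ are almost surely positive. By Markov's inequality, it suffices to take $M=\lceil2d/(\kappa\eta)\rceil$. ∎

### B.5 Proof of Theorem 3

Put $\beta=3\varepsilon/2$, $\rho=\|\mathbf a\|^2$ and $\chi=a_1^2/(\rho-a_1^2)$. The flow (2) gives
$$\dot v=-a_1^2-\beta v\rho^2,\qquad \rho=\gamma+2v^2,\qquad \frac d{dt}\log\chi=-4v.$$
The middle identity is the usual balance law for homogeneous layers.

For $\beta=0$, the quantity $a_1^2-2v^2$ and the coordinates $a_2,\dots,a_d$ are constant. Hence $a_1\to0$ and $v\to v_*>0$. The limit locally maximizes $-va_1^2$, so $\mathbf w_0$ stalls.

For $\beta>0$, define
$$\Phi(v)=\int_0^v\frac{dx}{(\gamma+2x^2)^2},\qquad J=\Phi(v_*),\qquad Q=\Phi(v)-\frac\beta4\log\chi.$$
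Differentiation gives
$$\dot Q=-\frac{\chi}{(1+\chi)\rho},\qquad \chi=\exp\Big(-\frac{4(Q-\Phi(v))}\beta\Big).\tag{16}$$

Fix a small $\eta>0$. Constants in $O(\eta)$ below depend only on $\mathbf w_0$. By continuous dependence on $\beta$, there is a fixed time $t_0$ at which, for all small $\beta$,
$$\chi\le\eta^2,\qquad v>\eta,\qquad Q=J+O(\eta).$$

Let $t_1$ be the first time at which $v=\eta$. On $[t_0,t_1]$ we have $\dot v\le-\beta\eta\gamma^2$, so $t_1=O_\eta(1/\beta)$. Also $\int_{t_0}^{t_1}\chi\le\eta/4$, so $Q(t_1)=J+O(\eta)$. Afterwards $v\le\eta$, since $\dot v<0$ whenever $v>0$.

Let $t_2$ be the first time at which $v=-\eta$. The rescaled weights are bounded until $t_2$. If $t_2$ is finite, then $\dot v(t_2)\le0$, which means that
$$a_1^2\ge\beta\eta\rho^2\quad\text{at }t_2.\tag{17}$$

*Lower bound.* For $t\in[t_1,t_2]$ with $Q\ge Q(t_1)-\eta$, (16) gives
$$\chi\le\chi_+:=e^{-4(J-O(\eta))/\beta}.$$
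For small $\beta$, this is incompatible with (17). So $Q$ must fall by $\eta$ before $t_2$, and it does so at rate at most $\chi_+/\gamma$. Hence $t_2\ge\eta\gamma/\chi_+$.

*Upper bound.* Since $Q$ decreases, on $[t_1,t_2]$ we have
$$\chi\ge\chi_-:=e^{-4(J+O(\eta))/\beta}.$$
Within time $C/\chi_-$, either $t_2$ occurs or $Q\le\Phi(-\eta)$. In the latter case, $\chi\ge1$ from then until $t_2$. Then $\dot v\le-\gamma/4$ for small $\beta$, and $t_2$ follows in bounded time. Thus $t_2\le t_1+C/\chi_-$.

At $t_2$, (17) gives
$$\mathcal E=\eta a_1^2-\tfrac12\beta\eta^2\rho^2\ge\tfrac12\beta\eta^2\gamma^2.$$
Lemma 5 now shows that $t_2/\delta\le T(\delta)\le t_2/\delta+O_\eta(\delta^{-6})$. Letting $\delta\to0$ and then $\eta\to0$, we obtain $\beta\log T(\delta)\to4J$. Since $\beta=3\delta^3/2$, this is the claim. ∎

## Appendix C. Proofs omitted from Section 5

We abbreviate $\mathcal H(\mathbf w)=\mathcal H(\mathbf X;\mathbf w)$, and write $\mathcal N_{\mathbf y}$ when the labels vary.

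**Lemma 8.** *For every $\mathbf y$ outside the zero set of some non-zero polynomial, there is $C$ such that*
$$\|\mathcal H(\mathbf w)\|\le C\|\mathbf w\|\,\|\nabla\mathcal N_{\mathbf y}(\mathbf w)\|\qquad\text{for all }\mathbf w.$$

*Proof.* By homogeneity, it suffices to consider unit vectors. The set of labels for which no such $C$ exists is semialgebraic, by the Tarski–Seidenberg theorem. If it has empty interior, it lies in an algebraic hypersurface.

Suppose instead that it contains an open ball $U$. Semialgebraic choice (van den Dries, 1998, Chapter 6) gives a semialgebraic family of unit vectors $\mathbf w(\mathbf y,t)$, defined on $U\times(0,1)$, such that
$$\|\nabla\mathcal N_{\mathbf y}(\mathbf w)\|<t\,\|\mathcal H(\mathbf w)\|.\tag{18}$$
Put $\phi(\mathbf y,t)=\mathbf y^\top\mathcal H(\mathbf w(\mathbf y,t))$, and apply Puiseux's theorem with parameters to the bounded map $(\mathbf w,\phi)$.

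Either $\phi(\mathbf y,t^k)$ vanishes identically, or it equals $t^jg(\mathbf y,t)$ with $g$ analytic and $g(\cdot,0)\not\equiv0$. In the second case, shrink the domain so that $g$ is bounded away from zero. In both cases, on a smaller ball and for small $t$,
$$\|\partial_{\mathbf y}\mathbf w\|\le C,\qquad \|\nabla_{\mathbf y}\phi\|\le C|\phi|.$$

The chain rule and Euler's identity give
$$\nabla_{\mathbf y}\phi=\mathcal H(\mathbf w)+(\partial_{\mathbf y}\mathbf w)^\top\nabla\mathcal N_{\mathbf y}(\mathbf w),\qquad D|\phi|\le\|\nabla\mathcal N_{\mathbf y}(\mathbf w)\|.$$
Hence $\|\mathcal H(\mathbf w)\|\le C\|\nabla\mathcal N_{\mathbf y}(\mathbf w)\|$, with $C$ independent of $t$. This contradicts (18) for small $t$. ∎

**Proof of Theorem 4.** Fix labels as in Lemma 8.

At a zero KKT point, Euler's identity shows that the Lagrange multiplier vanishes. Thus $\nabla\mathcal N=\mathbf 0$ there, and Lemma 8 gives (i).

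For (ii), choose an open ball about $\mathbf u_\infty$ on which $\mathcal N\le0$ and $\|\nabla\mathcal N\|\ge c|\mathcal N|^\mu$. On this ball, Lemma 8 gives
$$\varepsilon\|\nabla\mathcal S\|\le C\varepsilon\|\mathcal H\|\le\tfrac12\|\nabla\mathcal N\|$$
for small $\varepsilon$. While $\mathbf s$ is in the ball, it follows that
$$\frac d{dt}\mathcal N(\mathbf s)\ge\tfrac12\|\nabla\mathcal N\|^2\ge\tfrac13\|\nabla\mathcal N\|\,\|\dot{\mathbf s}\|.$$
Every zero of $\mathcal N$ in the ball is a local maximizer, so it is an equilibrium of (2). Elsewhere in the ball,
$$-\frac d{dt}|\mathcal N(\mathbf s)|^{1-\mu}\ge\frac{c(1-\mu)}3\|\dot{\mathbf s}\|.$$
So, if $\mathbf s(t_0)$ is in the ball, the length travelled from $t_0$ until any exit is at most $C_0|\mathcal N(\mathbf s(t_0))|^{1-\mu}$. The constant $C_0$ is independent of $\varepsilon$.

Let $\eta>0$ be smaller than the radius of the ball. Choose $t_0$ such that
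$$\sup_{t\ge t_0}\|\mathbf u(t)-\mathbf u_\infty\|<\eta/4,\qquad C_0|\mathcal N(\mathbf u(t_0))|^{1-\mu}<\eta/4.$$
For small $\varepsilon$, continuous dependence gives $\|\mathbf s-\mathbf u\|<\eta/4$ on $[0,t_0]$, and also $C_0|\mathcal N(\mathbf s(t_0))|^{1-\mu}<\eta/4$. The length bound then keeps $\mathbf s$ within $3\eta/4$ of $\mathbf u_\infty$ for all $t\ge t_0$. Thus $\sup_{t\ge0}\|\mathbf s(t)-\mathbf u(t)\|\le\eta$, which proves the uniform approximation.

Finally, $\mathcal E=\mathcal N-\varepsilon\mathcal S\le0$ in the ball. Since $\mathcal E$ is non-decreasing along (2), it is non-positive along the entire trajectory. By (2), $\mathcal L(\mathbf w(t))\ge\mathcal L(\mathbf 0)$ for all $t\ge0$. ∎
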